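# Local uniqueness and a condition number theorem for variational inequalities of obstacle type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-monotone variational inequalities are considered on polyhedric subsets of a separable Hilbert space, a class which includes the obstacle problems. The operator is continuously differentiable, and the quadratic form of its derivative is weakly lower semicontinuous. We prove that Lipschitz behaviour of the solution set (the Aubin property) forces local uniqueness of the solution. The Dontchev–Rockafellar theorem for polyhedra thus holds for infinitely many constraints. Under a Gårding inequality, the Aubin property is characterized by uniform invertibility and coherent orientation of a family of linear problems, and its modulus is computed. For well-conditioned linear problems of this kind on a cone, the distance to ill-conditioning in the operator norm equals the reciprocal of the condition number.

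*Key words:* variational inequalities, obstacle problems, condition number theorems, Aubin property, strong regularity.

## 1. Introduction

For a square matrix, the solution set of $Lu=p$ is nonempty and Lipschitz in $p$ only if the solution is unique. For this reason the ill-conditioned problems in the condition number theorem of linear algebra are the singular ones.

Zolezzi [19, 20] seeks such a theorem for variational inequalities in infinite dimensions. His condition number is the Lipschitz modulus of the whole solution set in the Hausdorff distance, so uniqueness is not part of the definition. Within a restricted class of problems he bounds the distance to ill-conditioning by multiples of the reciprocal of this number, the upper constant depending on the problem. This leaves a basic question: which variational inequalities are well-conditioned, and must their solutions be locally unique? We answer it for the classical inequalities of obstacle type, without assuming monotonicity or symmetry.

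In finite dimensions much is known. Dontchev and Rockafellar [5] proved that over a polyhedron the Aubin property implies strong regularity. Their proof rests on Robinson's theorem on coherent orientation [16]. Ma and Sun [11] extended the implication to $C^2$-cone reducible sets, and showed that it fails for some convex set in $\mathbb R^3$. Ouyang and Milzarek [14] treat definable prox-regular subdifferentials in $\mathbb R^n$. We know of no corresponding theorem for obstacle constraints. There the feasible set is not locally a cone, normal cones may have empty interior, and induction on the dimension of faces is unavailable.

From [11] we take the plan of computing a topological index and then using a theorem on open mappings. We also use an observation of Fusek [7] on isolated zeros. The main new step is an index theorem for arbitrary closed convex cones in a separable Hilbert space (Theorem 13). It is applied after a Lyapunov–Schmidt reduction.

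As a consequence we obtain an exact condition number theorem with linear perturbations. Such an equality holds for metric regularity in finite dimensions [4]. In Hilbert spaces it fails for general mappings [10], although it holds if nonlinear Lipschitz perturbations are allowed [8].

Section 2 contains the definitions and assumptions. Local uniqueness is treated in Section 3, the computation of the condition number in Section 4, and the distance to ill-conditioning in Section 5. All proofs are in Section 6.

## 2. Notations, basic definitions and assumptions

Throughout, $H$ is a real separable Hilbert space, identified with its dual. The set $K\subset H$ is nonempty, closed and convex, with metric projection $\Pi$, tangent cone $T_K$ and normal cone $N_K$. The polar of a cone $C$ is $C^\circ$. If $V$ is a closed subspace, $P_V$ is the orthogonal projection onto it, and $L_V=P_VL|_V$ is the compression of a bounded linear operator $L$.

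Given an operator $A$ and $p\in H$, let $S(p)$ be the set of all $u\in K$ such that

$$\langle A(u)-p,\,x-u\rangle\ge0\quad\text{for every }x\in K.\tag{1}$$

We write $Q=(A,K)$ for this family of problems. Following [20], with unrestricted right-hand sides, put

$$\operatorname{cond}Q=\limsup_{p,p'\to0}\frac{\operatorname{hausd}[S(p),S(p')]}{\|p-p'\|}.\tag{2}$$

The problem is *well-conditioned* if $S(p)\neq\emptyset$ for all small $p$ and $\operatorname{cond}Q<\infty$. Otherwise it belongs to the class $IC$ of *ill-conditioned* problems.

Let $\bar u\in S(\bar p)$. The mapping $S$ has the *Aubin property* at $(\bar p,\bar u)$ if, for some $\kappa$,

$$\operatorname{dist}[u',S(p)]\le\kappa\|p-p'\|$$

whenever $p,p'$ are near $\bar p$ and $u'\in S(p')$ is near $\bar u$. The infimum of these $\kappa$ is its *modulus*. The solution is *strongly regular* if, for some neighborhood $U$ of $\bar u$, the mapping $p\mapsto S(p)\cap U$ is single-valued and Lipschitz near $\bar p$. We set $1/0=+\infty$.

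Our assumption on the operator involves the number

$$\nu(L)=\inf\{\liminf\langle Lv_k,v_k\rangle:\ \|v_k\|=1,\ v_k\rightharpoonup0\},$$

which is $+\infty$ in finite dimensions. It is unchanged by compact perturbations of $L$. We have $\nu(L)\ge0$ iff $v\mapsto\langle Lv,v\rangle$ is weakly sequentially lower semicontinuous. We have $\nu(L)>0$ iff $L$ is coercive plus compact (Gårding's inequality).

The *critical cone* at $z\in H$ is $\mathcal C(z)=T_K(\Pi z)\cap(z-\Pi z)^\perp$. The set $K$ is *polyhedric* if, for every $z$, this cone is the closure of $\mathbb R_+(K-\Pi z)\cap(z-\Pi z)^\perp$. By a theorem of Mignot [13] and Haraux [9], $\Pi$ then has the directional derivatives

$$\Pi'(z;h)=\Pi_{\mathcal C(z)}h\quad\text{for all }z,h\in H.\tag{3}$$

Local uniqueness will need only the following weaker condition at a point $\bar z$:

$$\Pi\text{ is directionally differentiable near }\bar z,\qquad \Pi'(\bar z;\cdot)=T\,\Pi_C\,T^*.\tag{4}$$

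Here $C$ is a closed convex cone in some separable Hilbert space $E$, and $T:E\to H$ is linear and injective with $\|T\|\le1$.

**Example 1.** Polyhedric sets satisfy (4) everywhere, with $T=I$. They include polyhedra, the sets defined by one or two obstacles in $H^1_0$, and the sets defined by pointwise bounds in $L^2$; see [13, 18].

Condition (4) also holds for $C^2$-cone reducible sets in $\mathbb R^n$, by the formula for $\Pi'$ in [2, Section 7]. There $E$ is the span of the critical cone, with the curvature term added to the squared norm.

It holds as well for $\{u\in L^2(\mathcal O;\mathbb R^d):|u|\le1\text{ a.e.}\}$. Pointwise differentiation gives (4), with $T$ the multiplication by $\max\{1,|\bar z|\}^{-1/2}$.

## 3. Local uniqueness

In Theorems 2 and 6 we fix $\bar u\in S(\bar p)$, suppose that $A$ is continuously differentiable near $\bar u$, and write

$$L=A'(\bar u),\qquad \bar z=\bar u+\bar p-A(\bar u).$$

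**Theorem 2.** *Let $K$ be polyhedric, or more generally assume (4). Suppose that $S$ has the Aubin property at $(\bar p,\bar u)$ with modulus $\kappa$, and that*

$$\nu(L)>-1/\kappa.\tag{5}$$

*Then the solution $\bar u$ is strongly regular. In particular, if $\nu(L)\ge0$, the Aubin property and strong regularity are equivalent.*

**Example 3.** The bound (5) is sharp. Let $K=H=\ell^2$ and let $A$ be the backward shift. Then $S(p)=\{(t,p_1,p_2,\dots):t\in\mathbb R\}$, while $\kappa=1$ and $\nu(A)=-1$. Condition (4) cannot be dropped either, by the example in [11, Section 5].

**Example 4.** Theorem 2 applies to obstacle problems in $H_0^1(\mathcal O)$, with $\mathcal O$ bounded, for

$$A(u)=-\Delta u+b\cdot\nabla u+f(u).$$

Here $b$ is bounded and $f\in C^1(\mathbb R)$ has bounded derivative. No sign or smallness condition is needed.

It also applies to the Karush–Kuhn–Tucker system for minimizing $f(x)$ subject to $h(x)\in K_1$, where the data are $C^2$ on separable Hilbert spaces and $K_1$ is a polyhedric cone. The multiplier ranges in $K_1^\circ$, which satisfies (4) because $\Pi_{K_1^\circ}=I-\Pi_{K_1}$. The quadratic form of $A'$ is that of the Hessian of the Lagrangian in $x$. So it suffices that this Hessian form be weakly lower semicontinuous.

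To describe the well-conditioned problems on a bounded set, we assume the following.

(6) $K$ is bounded and satisfies (4) at every point. Moreover $A=A_1+A_2$ with $A_1,A_2\in C^1(H,H)$, where $A_1$ is strongly monotone and $A_2$ maps bounded sets to relatively compact sets.

**Corollary 5.** *Assume (6). Then $Q$ is well-conditioned iff, for all small $p$,*

$$S(p)=\{s_1(p),\dots,s_m(p)\},$$

*where $m\ge1$ and the $s_i$ are Lipschitz functions with distinct values at $0$. In this case $\operatorname{cond}Q$ is the largest of their Lipschitz moduli at $0$.*

## 4. Computation of the condition number

Let $\nu(L)>0$, and choose a coercive operator $B$ such that $B-L$ has finite rank. If $L_V$ is invertible, then $B_V^{-1}L_V$ is an invertible finite-rank perturbation of the identity. We define

$$\operatorname{sgn}L_V=\operatorname{sign}\det(B_V^{-1}L_V).$$

This does not depend on $B$, since the admissible $B$ form a convex set. In finite dimensions it is the sign of $\det L_V$. For $V=\{0\}$ the sign is $+1$ and $\|L_V^{-1}\|=0$.

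For $r>0$, let $\mathcal V_r$ be the family of those critical cones $\mathcal C(z)$, $\|z-\bar z\|<r$, which are linear subspaces.

**Theorem 6.** *Let $K$ be polyhedric and $\nu(L)>0$. The following are equivalent.*

(a) *$S$ has the Aubin property at $(\bar p,\bar u)$.*

(b) *The solution $\bar u$ is strongly regular.*

(c) *For some $r>0$ the operators $L_V$, $V\in\mathcal V_r$, have uniformly bounded inverses and the same sign.*

*In this case the modulus of $S$ is*

$$\kappa=\lim_{r\to0}\ \sup\{\|L_V^{-1}\|:V\in\mathcal V_r\}.\tag{7}$$

With Corollary 5, this computes $\operatorname{cond}Q$ for well-conditioned polyhedric problems satisfying (6).

**Example 7.** Let $K$ be the cone of nonnegative functions in a separable space $L^2(\mu)$. Let $A=L$ be linear with $\nu(L)>0$, and take $\bar p=\bar u=0$. The subspaces in (c) are the spaces $L^2(\omega)$, with $\omega$ measurable, and the common sign must be $+1$. On a finite measure space of $n$ points, (c) says that $L$ is a P-matrix. For the nonnegative cone of $H_0^1(\mathcal O)$ the subspaces have the form $H_0^1(\omega)$ with $\omega$ quasi-open; see [15], where they describe the derivatives of the coercive obstacle problem.

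## 5. A condition number theorem

For linear operators on a cone we measure distances in the operator norm.

**Theorem 8.** *Let $K\ne\{0\}$ be a closed convex cone whose projection is directionally differentiable, for instance a polyhedric cone. Let $L$ be bounded and linear with $\nu(L)\ge0$, and let $Q=(L,K)$ be well-conditioned. Then (1) has exactly one solution for every $p\in H$, and*

$$\inf\{\|\Delta\|:\ \Delta\text{ bounded linear},\ (L+\Delta,K)\in IC\}=\frac1{\operatorname{cond}Q}.\tag{8}$$

*The infimum is the same over operators of rank one. If $K$ is polyhedric and $\nu(L)>0$, then $\operatorname{cond}Q=\sup\|L_V^{-1}\|$, the supremum being over all critical cones $V$ which are subspaces.*

On a bounded set we use the distance of [20]. For operators $A$ and $\tilde A$, it is the supremum of $\|A-\tilde A\|$ on $K$ plus the Lipschitz constant of $A-\tilde A$ on $K$. The next upper bound has constant one. It concerns the whole class $IC$, without the further restriction imposed in [19, 20].

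**Theorem 9.** *Assume (6), and let $Q$ be well-conditioned with $\operatorname{cond}Q>0$. Then*

$$\operatorname{dist}(Q,IC)\le1/\operatorname{cond}Q.$$

*This remains true if only ill-conditioned problems satisfying (6) are admitted.*

## 6. Proofs and auxiliary results

We shall use four known results.

**(F1)** [6, Theorems 5E.1 and 5F.1]. Let $A$ be continuous near $\bar u$, and let $S$ have the Aubin property at $(\bar p,\bar u)$ with modulus $\kappa$. Add to $A$ a function vanishing at $\bar u$, with Lipschitz modulus $\mu<1/\kappa$ there. Then the Aubin property persists, with modulus at most $\kappa/(1-\kappa\mu)$. Strong regularity, if present, persists too.

**(F2)** [3, 17]. Let $g$ be a continuous open mapping of a domain of $\mathbb R^m$ into $\mathbb R^m$, with discrete fibers. Then its local indices are nonzero and all have the same sign.

**(F3)** [12, Lemma 4.6]. Let $g$ be a Lipschitz mapping of a domain of $\mathbb R^m$ into $\mathbb R^m$, $m\geq2$. Suppose that almost everywhere $\|g'\|\le\gamma$, $\|(g')^{-1}\|\le\gamma$, and $\det g'$ has a fixed sign. Then the image of every open ball of center $y$ and radius $r$ in the domain contains the open ball of center $g(y)$ and radius $r/\gamma$.

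**(F4)** [1, Chapter 6]. A Lipschitz mapping of an open subset of $H$ into $H$ is Gateaux differentiable outside a Borel set which is null for every nondegenerate Gaussian measure. By Fubini's theorem, a dense set of translates of any finite-dimensional subspace meet this set in Lebesgue measure zero. In particular, on a ball the Lipschitz constant is the supremum of the norms of the Gateaux derivatives.

### Reduction to finite dimensions

Let $\nu(L)>\alpha>0$. The spectral subspace $H_0$ of $(L+L^*)/2$ corresponding to $(-\infty,\alpha]$ is finite-dimensional. Adding a large multiple of $P_{H_0}$ to $L$ gives a coercive operator. Hence we can write

$$L=B-GG^*,\qquad\langle Bu,u\rangle\ge\alpha\|u\|^2,\tag{9}$$

where $G:Y\to H$ is linear and $Y$ is a Euclidean space. We may take $\dim Y\ge2$, since $G$ need not be injective. Every compression $L_V$ is invertible plus finite rank, so it is injective iff it is surjective.

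By the Lions–Stampacchia theorem, $R=(B+N_K)^{-1}$ is single-valued on $H$, with Lipschitz constant $1/\alpha$. For $p\in H$ define $g_p:Y\to Y$ by

$$g_p(y)=y-G^*R(p+Gy).$$

For a mapping $g:Y\to Y$, consider the following property of a pair $(y,\eta)$:

$$\text{there is }y'\text{ with }g(y')=\eta\text{ and }\|y'-y\|\le\gamma\|g(y)-\eta\|.\tag{10}$$

We call $g$ *$\gamma$-regular* if (10) holds for all pairs.

We often use this remark. Suppose that equi-Lipschitz mappings converge pointwise, hence locally uniformly, and that each fixed pair satisfies (10) for all but finitely many of them. Then the limit is $\gamma$-regular, because the points $y'$ stay in a compact set.

**Lemma 10.** *Let $A=L$ be as in (9), and let $\bar y=G^*\bar u$.*

(i) *$G^*$ maps $S(p)$ bijectively onto $g_p^{-1}(0)$, with inverse $y\mapsto R(p+Gy)$.*

(ii) *$S$ has the Aubin property at $(\bar p,\bar u)$ iff, for some $\gamma$, $g_p$ satisfies (10) for all $(p,y,\eta)$ near $(\bar p,\bar y,0)$.*

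(iii) *If every $g_p$ is $\gamma$-regular, then $S$ has nonempty values. Moreover there is $\kappa$ such that, for all $p,p'$ and $u'\in S(p')$, some $u\in S(p)$ satisfies $\|u-u'\|\le\kappa\|p-p'\|$.*

*Proof.* We have $u\in S(p)$ iff $u=R(p+GG^*u)$, which gives (i).

Assume the Aubin property, and let $\kappa'$ exceed the modulus. Given $(p,y,\eta)$ near $(\bar p,\bar y,0)$, put $\eta'=g_p(y)$ and $u'=R(p+Gy)$. Then $G^*u'=y-\eta'$, so $u'\in S(p+G\eta')$. Choose $u\in S(p+G\eta)$ with $\|u-u'\|\le\kappa'\|G\|\|\eta-\eta'\|$. The point $y'=G^*u+\eta$ satisfies (10) with $\gamma=1+\kappa'\|G\|^2$.

Conversely, let $u'\in S(p')$ and $y=G^*u'$. Then $\|g_p(y)\|\le\|G\|\|p-p'\|/\alpha$. Take $y'$ from (10) with $\eta=0$. The point $u=R(p+Gy')$ lies in $S(p)$, and

$$\|u-u'\|\le\alpha^{-1}(1+\gamma\|G\|^2/\alpha)\|p-p'\|.$$

This completes (ii) and gives the estimate in (iii). In (iii) the values are nonempty because each $g_p$ is onto. ∎

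The next lemma is essentially due to Fusek [7].

**Lemma 11.** *A Lipschitz, positively homogeneous, $\gamma$-regular mapping $g:Y\to Y$ vanishes only at $0$.*

*Proof.* Suppose $g(e)=0$ with $e\ne0$. The mappings $y\mapsto g(ke+y)$, $k\in\mathbb N$, are equi-Lipschitz and vanish at $0$. A subsequence converges to a Lipschitz $\gamma$-regular mapping $\tilde g$. For $s\in\mathbb R$ and large $k$,

$$g(ke+se+y)=\frac{k+s}{k}\,g\Big(ke+\frac{k}{k+s}\,y\Big).$$

Therefore $\tilde g(y+se)=\tilde g(y)$, and $\tilde g(Y)=\tilde g(e^\perp)$ has measure zero. But $\tilde g$ is onto. ∎

**Lemma 12.** *Let $u=R(w)$ and $z=u+w-Bu$. Suppose that $J=\Pi'(z;\cdot)$ exists. Then for every $k\in H$ the equation*

$$v=J(v+k-Bv)\tag{11}$$

*has a solution, and $R'(w;k)=v$ for any solution $v$.*

*Proof.* The mapping $J$ is firmly nonexpansive, being a pointwise limit of such mappings. By Minty's theorem $J=(I+\mathcal N)^{-1}$ with $\mathcal N$ maximal monotone. The operator $B+\mathcal N$ is maximal and strongly monotone, hence onto. The inclusion $k\in Bv+\mathcal N(v)$ is (11).

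Given a solution $v$, put $h=v+k-Bv$. Since $\Pi z=u$, we have $u_t:=\Pi(z+th)=u+tv+o(t)$. Moreover $u_t=R(w_t)$, where

$$w_t=Bu_t+z+th-u_t=w+tk+o(t).$$

Since $R$ is Lipschitz, $R(w+tk)=u+tv+o(t)$. ∎

### The index of a conic problem

Keep (9). When $K$ is a closed convex cone $D$, we write $R_D$, $S_D$ and $g_{D,p}$. Thus

$$u\in S_D(p)\iff u\in D,\quad p-Lu\in D^\circ,\quad\langle p-Lu,u\rangle=0.$$

Fix $\gamma$, and call $D$ *regular* if $g_{D,p}$ is $\gamma$-regular for every $p\in H$.

**Theorem 13.** *Let $C$ be a regular closed convex cone. Then $S_C(q)=\{0\}$ for every $q\in C^\circ$. The mapping $g_{C,0}$ vanishes only at $0$, and its index there is $\pm1$.*

*Proof.* **Step 1. Two operations preserve regularity.** We claim that the following cones $D_\infty$ are regular:

- $D_\infty=D\cap n^\perp$, where $D$ is regular and $n\in D^\circ$;
- $D_\infty=\bigcap D_k$, where $(D_k)$ is a decreasing sequence of regular cones.

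In the first case put $D_k=D$ and $n_k=kn$. In the second put $n_k=0$. Fix $w$, and let $u_k=R_{D_k}(w+n_k)$ and $u=R_{D_\infty}(w)$. Test the inequality defining $u_k$ with $u$. Since $\langle n_k,u\rangle=0$, we get

$$\alpha\|u_k-u\|^2-\langle n_k,u_k\rangle\le\langle w-Bu,\,u_k-u\rangle.\tag{12}$$

Both terms on the left are nonnegative. Hence $u_k$ and $\langle n_k,u_k\rangle$ are bounded, and every weak cluster point of $(u_k)$ lies in $D_\infty$. By the inequality defining $u$, the upper limit of the right side of (12) is at most $0$. So $u_k\to u$. It follows that

$$g_{D_k,\,p+n_k}\to g_{D_\infty,\,p}\quad\text{locally uniformly, for every }p,\tag{13}$$

and $D_\infty$ is regular.

**Step 2. A minimal counterexample.** Call a regular cone $D$ *bad* if $Lu\in D^\circ$ for some nonzero $u\in D$. We shall prove that no cone is bad. Suppose the contrary.

By separability, the intersection $D_\infty$ of a chain of bad cones is the intersection of a decreasing sequence $(D_k)$ of its members. It is regular by Step 1. Choose unit vectors $u_k\in D_k$ with $Lu_k\in D_k^\circ$. Then $\langle Lu_k,u_k\rangle\le0$, so $\|G^*u_k\|^2\ge\alpha$ by (9). As $G^*$ has finite rank, a weak cluster point $u$ of $(u_k)$ is nonzero. It satisfies $u\in D_\infty$ and $Lu\in D_\infty^\circ$, so $D_\infty$ is bad. By Zorn's lemma there is a minimal bad cone $D$.

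**Step 3. The contradiction.** Let $V$ be the closed span of $D$, and put

$$M=L_V,\qquad D^-=D^\circ\cap V,\qquad\Gamma=\{u\in D:Mu\in D^-\}.$$

The closed convex cone $\Gamma$ is nonzero because $D$ is bad. We show that $M\Gamma=D^-$.

Lemmas 10(i) and 11 give $S_D(0)=\{0\}$. Each $u\in D$ belongs to $S_D(Mu)$, because $Mu-Lu\in V^\perp$. So Lemma 10(iii) yields

$$\|u\|\le\kappa\|Mu\|\quad\text{for all }u\in D.$$

Consequently $M\Gamma$ contains a nonzero vector, and it is closed by weak compactness of bounded closed convex sets.

Let $0\ne u_0\in\Gamma$, and let $q\in D^-$ satisfy $\kappa\|q-Mu_0\|<\|u_0\|$. By Lemma 10(iii) there is a nonzero $u\in S_D(q)$. Then $n=q-Mu$ belongs to $D^-$ and is orthogonal to $u$. The cone $F=D\cap n^\perp$ is regular and contains $u$, and

$$\langle Lu,v\rangle=\langle q,v\rangle\le0\quad\text{for all }v\in F.$$

So $F$ is bad, and $F=D$ by minimality. Thus $n\perp V$, which means $n=0$. Hence $q=Mu\in M\Gamma$.

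We have shown that $M\Gamma\setminus\{0\}$ is nonempty, open and closed in $D^-\setminus\{0\}$. The cone $D^-$ contains no line, since $D$ spans a dense subspace of $V$. Therefore $D^-\setminus\{0\}$ is convex, hence connected, and $M\Gamma=D^-$.

Now take any $q\in V$ and $u\in S_D(q)$. Then

$$q\in Mu+D^-=Mu+M\Gamma\subset MD.$$

So $MD=V$. The operator $M$ is onto, hence injective, and therefore $D=V$. But then $D^-=\{0\}$, whereas $M\Gamma\ne\{0\}$. This contradiction shows that no cone is bad.

**Step 4. The index.** Let $q\in C^\circ$. Clearly $0\in S_C(q)$. If $u\in S_C(q)$, then $u$ belongs to the regular cone $F=C\cap(q-Lu)^\perp$, and $Lu\in F^\circ$. Since $F$ is not bad, $u=0$.

Choose a sequence $(a_k)$ dense in the intersection of $C^\circ$ with the unit ball, and put $n=\sum2^{-k}a_k$. Then $C\cap n^\perp$ is the subspace $\Lambda=C\cap(-C)$. For every $t\ge0$ we have $tn\in C^\circ$, so $g_{C,tn}$ vanishes only at $0$. Its degree on the unit ball is therefore independent of $t$. By (13), $g_{C,kn}\to g_{\Lambda,0}$ as $k\to\infty$. This limit is linear and $\gamma$-regular, hence invertible. So the degree is $\pm1$. ∎

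### Proofs of the main results

**Proof of Theorem 2.** By (F1), replacing $A$ with its linearization at $\bar u$ changes neither the Aubin property, nor its modulus, nor strong regularity.

By (5) there is $t_0\in[0,1/\kappa)$ with $\nu(L+t_0I)>0$. For $0\le t\le t_0$, adding $t(u-\bar u)$ to the operator preserves the Aubin property, with modulus at most $\kappa_0=\kappa/(1-\kappa t_0)$. Strong regularity for $t=t_0$ then implies it for $t=0$, by applying (F1) in finitely many steps of length less than $1/\kappa_0$.

We may thus assume, after a translation of $p$, that $A=L$ is linear and satisfies (9). These changes do not affect $\bar z$. Put $\bar y=G^*\bar u$ and $\bar w=\bar p+G\bar y$. Then $R(\bar w)=\bar u$ and $\bar u+\bar w-B\bar u=\bar z$.

*The mappings $g_p$ are open and have discrete fibers.* By Lemma 10(ii), (4) and Lemma 12, there is an open ball $U$ around $\bar y$ with the following properties. For $p$ near $\bar p$ and $y\in U$, the mapping $g_p$ is directionally differentiable at $y$, and it satisfies (10) for all pairs near $(y,g_p(y))$. In particular $g_p$ is open on $U$.

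The derivative $g_p'(y;\cdot)$ is a limit of difference quotients, so it is $\gamma$-regular. By Lemma 11 it has no zero on the unit sphere. The quotients converge uniformly on that sphere, hence $y$ is isolated in its fiber.

*The index at $\bar y$ is $\pm1$.* With $E$, $T$, $C$ from (4), put

$$\hat B=T^*BT+I-T^*T,\qquad\hat G=T^*G,\qquad\hat R=(\hat B+N_C)^{-1}.$$

The operator $\hat B$ is coercive on $E$, with constant $\min\{\alpha,1\}$. Given $k\in H$, let $v_1=\hat R(T^*k)$ and $v=Tv_1$. Then

$$T^*(v+k-Bv)-v_1=T^*k-\hat Bv_1\in N_C(v_1).$$

So $v$ solves (11) at $\bar z$, and Lemma 12 gives $R'(\bar w;k)=T\hat R(T^*k)$. Consequently, as $t\downarrow0$,

$$t^{-1}g_{\bar p+tk}(\bar y+ty)\ \longrightarrow\ y-\hat G^*\hat R(T^*k+\hat Gy)\tag{14}$$

locally uniformly in $y$. By Lemma 10(ii) all these limits are $\gamma$-regular.

Since $T$ is injective, $T^*H$ is dense in $E$. A further passage to the limit shows that $C$ is a regular cone for the data $E,\hat B,\hat G$. By Theorem 13, and by (14) with $k=0$, there is a small closed ball $U_0\subset U$ centered at $\bar y$ such that $g_{\bar p}$ has no zero on $\partial U_0$ and has degree $\pm1$ on $U_0$.

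*Conclusion.* For $p$ near $\bar p$, the mapping $g_p$ also has no zero on $\partial U_0$ and has the same degree. By (F2) it has exactly one zero in $U_0$. By Lemma 10(i), $S(p)$ has exactly one point in the neighborhood $\{u:G^*u\in U_0\}$ of $\bar u$. The Aubin property makes this point a Lipschitz function of $p$ near $\bar p$. ∎

**Proof of Corollary 5.** By (6), each $A'(u)$ is coercive plus compact. Let $\beta$ be the monotonicity constant of $A_1$. If $p_k\to0$ and $u_k\in S(p_k)$, then

$$\beta\|u_k-u_l\|\le\|p_k-p_l\|+\|A_2(u_k)-A_2(u_l)\|.$$

Hence a subsequence of $(u_k)$ converges to a point of $S(0)$. In particular $S(0)$ is compact.

Suppose $Q$ is well-conditioned. Then $S$ has the Aubin property at $(0,u)$ for every $u\in S(0)$. By Theorem 2 these solutions are strongly regular, so they are isolated and finite in number. The compactness just proved shows that, for small $p$, there are no solutions outside the corresponding branches $s_i$.

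Conversely, if $S$ has the stated form, then for small $p,p'$ we have

$$\operatorname{hausd}[S(p),S(p')]=\max_i\|s_i(p)-s_i(p')\|.$$

This gives well-conditioning and the value of $\operatorname{cond}Q$. ∎

**Lemma 14.** *Let $K$ be polyhedric, and let $M$ be bounded and linear with $\nu(M)>0$. Let $s$ be a selection of $(M+N_K)^{-1}$, defined near $p$ and Gateaux differentiable at $p$. Then $V=\mathcal C(s(p)+p-Ms(p))$ is a subspace, $M_V$ is invertible, and $s'(p)=M_V^{-1}P_V$.*

*Proof.* Denote the critical cone by $C$. Differentiate the identity $s(p)=\Pi(s(p)+p-Ms(p))$ in the direction $k$, using (3). We find that $v=s'(p)k$ satisfies $v\in C$ and $k-Mv\in C^\circ$. The same holds for $-k$ and $-v$. Hence $v\in\Lambda:=C\cap(-C)$, and $k-Mv$ is orthogonal to the closed span $W$ of $C$.

Thus $M_Wv=P_Wk$ for every $k$, and $M_W\Lambda=W$. So $M_W$ is onto, hence injective, and $\Lambda=W=C$. ∎

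**Proof of Theorem 6.** By (F1) we may assume that $A=L$ is as in (9). Theorem 2 gives (a)⇒(b).

(b)⇒(c). Let $s$ be the local solution and let $\kappa'>\kappa$. Take $z$ near $\bar z$ such that $V=\mathcal C(z)$ is a subspace, and put $u=\Pi z$ and $p=Lu+z-u$. For $v\in V$ let $h=v-P_{V^\perp}Lv$. By (3), $u_t=\Pi(z+th)=u+tv+o(t)$. Moreover $u_t=s(p_t)$, where

$$p_t=Lu_t+z+th-u_t=p+tL_Vv+o(t).$$

Hence $\|v\|\le\kappa'\|L_Vv\|$. So $L_V$ is invertible and $\|L_V^{-1}\|\le\kappa'$. This also proves that the right side of (7) is at most $\kappa$.

There is a small ball around $\bar y=G^*\bar u$ in which $g_p$ has exactly one zero for all $p$ near $\bar p$, and on which its degree does not depend on $p$. For the present $p$ this zero is $y=G^*u$. By Lemma 12, $g_p$ is differentiable at $y$, with derivative

$$X_V=I-G^*B_V^{-1}P_VG.$$

A direct multiplication and the identity $\det(I-XZ)=\det(I-ZX)$ give

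$$X_V^{-1}=I+G^*L_V^{-1}P_VG,\qquad\det X_V=\det(B_V^{-1}L_V).\tag{15}$$

So $\operatorname{sgn}L_V$ equals the constant degree, and (c) holds.

For the other inequality in (7), apply Lemma 14 to $s$. Given $r>0$, every Gateaux derivative of $s$ at a point close enough to $\bar p$ has the form $L_V^{-1}P_V$ with $V\in\mathcal V_r$. By (F4), $\kappa\le\sup\{\|L_V^{-1}\|:V\in\mathcal V_r\}$.

(c)⇒(a). By (F4), for a dense set of $p$ the mapping $R$ is Gateaux differentiable at $p+Gy$ for almost every $y$. Take such a $p$ near $\bar p$, and let $y$ range in a fixed small ball around $\bar y$. Lemma 14, applied with $M=B$, shows that almost everywhere $g_p'(y)=X_V$ for some $V\in\mathcal V_r$.

By (c) and (15), the hypotheses of (F3) hold with $\gamma$ independent of $p$. So these $g_p$ satisfy (10) on a fixed neighborhood of $(\bar y,0)$. By density and compactness, the same is true for all $p$ near $\bar p$. Lemma 10(ii) gives (a). ∎

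**Proof of Theorem 8.** Since $S(tp)=tS(p)$ for $t>0$, the mapping $S$ has nonempty values on all of $H$, and $\kappa=\operatorname{cond}Q$ is its global Lipschitz constant. Condition (4) holds at $\bar z=0$, with $T=I$ and $C=K$. By Theorem 2 the solution $0\in S(0)$ is strongly regular. Homogeneity then makes $S$ single-valued everywhere. Also $\kappa>0$, because $S(Lu)=u$ for $u\in K$.

Let $\|\Delta\|<1/\kappa$. The solutions for $L+\Delta$ are the fixed points of the contraction $u\mapsto S(p-\Delta u)$. They are unique and Lipschitz in $p$, so the perturbed problem is well-conditioned.

Conversely, take $u=S(p)$ and $u'=S(p')$ with $u\ne u'$, and define

$$\Delta x=-\frac{\langle u-u',x\rangle}{\|u-u'\|^2}\,(p-p').$$

Then $p+\Delta u=p'+\Delta u'$. For this right-hand side, both $u$ and $u'$ solve the problem with operator $L+\Delta$. Since $\nu(L+\Delta)=\nu(L)\ge0$, the first part of the proof shows that this problem is ill-conditioned. The norm $\|\Delta\|=\|p-p'\|/\|u-u'\|$ can be taken arbitrarily close to $1/\kappa$. This proves (8).

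The last assertion follows from (7), since $\mathcal C(tz)=\mathcal C(z)$ for $t>0$. ∎

**Proof of Theorem 9.** By Corollary 5, some branch $s$ has Lipschitz modulus $\operatorname{cond}Q$ at $0$. Fix $0<\kappa'<\operatorname{cond}Q$ and a small $\delta>0$. On some segment in the open ball of radius $\delta$ about $0$, the difference quotient of $s$ has norm greater than $\kappa'$.

A real Lipschitz function is the integral of its derivative. Hence there are a point $p$ of this segment and unit vectors $e,h$ such that

$$\varphi(t)=\langle e,\,s(p+th)-s(p)\rangle$$

has a derivative $\sigma>\kappa'$ at $t=0$. Put $\theta(\tau)=\delta\sin(\tau/\delta)$ and

$$\tilde A(u)=A(u)-p-\sigma^{-1}\theta(\langle e,u-s(p)\rangle)\,h.$$

The problem $\tilde Q=(\tilde A,K)$ satisfies (6), and

$$\operatorname{dist}(Q,\tilde Q)\le\delta+(1+\delta)/\kappa'.$$

The point $s(p)$ solves $\tilde Q$ with right-hand side $0$. Suppose $\tilde Q$ were well-conditioned. For small $\tau\ne0$ there would be a solution $u$ with right-hand side $\tau h$ and $\|u-s(p)\|=O(|\tau|)$. Then $u\in S(p+th)$, where

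$$t=\tau+\sigma^{-1}\theta(\langle e,u-s(p)\rangle)=O(|\tau|).$$

The branches of $S$ are separated, so $u=s(p+th)$. Since $\varphi'(0)=\sigma$ and $\theta'(0)=1$, we obtain

$$\tau=t-\sigma^{-1}\theta(\varphi(t))=o(|\tau|),$$

a contradiction. Hence $\tilde Q\in IC$. Letting $\delta\to0$ and $\kappa'\to\operatorname{cond}Q$ completes the proof. ∎
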